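# The Price of Small Weights in OSPF Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In OSPF, traffic follows shortest paths with respect to integer link weights and is split evenly at ties. The protocol limits the weights to 16 bits, and the local search of Fortz and Thorup limits them to 20. We ask how much such a limit can cost compared with the best unrestricted OSPF weights.

We construct directed acyclic networks with $m$ arcs and seven polynomially bounded capacity values on which OSPF is as good as an optimal multi-commodity flow, yet every setting with at most $cm\log m$ bits per weight has a max-utilization $\Omega(m)$ times higher. Here $c>0$ is a constant. Both orders of growth are best possible: $O(m\log m)$ bits always suffice for the exact OSPF optimum, and with a fixed number of capacity values, $O(\log m)$ bits suffice for a ratio $O(m)$.

For weights up to $2^{m^\delta}$, with $\delta>0$ a small constant, we also prove a tight gap approaching 5000 for the Fortz–Thorup cost function, and a polynomial gap in max-utilization for networks with symmetric capacities. As a by-product, preserving the shortest paths of a bounded-degree acyclic graph on $n$ nodes can require integer weights $2^{\Omega(n\log n)}$. This is tight, and improves on the bound $2^{\Omega(n)}$ known for sparse graphs.

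**Keywords:** traffic engineering, shortest path routing, integer weights, lower bounds

## 1. Introduction

An operator who runs a shortest path protocol controls the traffic through one integer per link. Fortz and Thorup [11] showed experimentally that well chosen integers come close to optimal routing. They also identified two worst-case obstacles: even splitting can be far worse than free splitting, and good weights are NP-hard to find.

Their method has a third possible source of loss. Before the search begins, it discards all weights above $w_{\max}=20$, because small weights produce more ties. This paper determines how much can be lost by a step of this kind, however well the remaining settings are searched.

### 1.1. The routing model

We use the model of [11]. A network is a directed graph $G=(N,A)$ with $n$ nodes, $m$ arcs, capacities $c_a>0$, and demands between pairs of nodes. A routing puts a load $l_a$ on each arc. Its *max-utilization* is $U=\max_a l_a/c_a$, and its *cost* is $\Phi=\sum_a\Phi_a(l_a)$. The function $\Phi_a$ is piecewise linear with $\Phi_a(0)=0$. Its slopes are $1,3,10,70,500,5000$, with breakpoints at $l_a/c_a=1/3,\,2/3,\,9/10,\,1,\,11/10$. We write $U_{\rm OPT}$ and $\Phi_{\rm OPT}$ for the optima over all multi-commodity flows.

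A *weight setting* $w$ gives each arc a positive integer, and $|w|$ denotes the largest of these. Distances under $w$ are written $d(u,v)$. Each node divides its flow towards a destination evenly among the outgoing arcs that lie on shortest paths to it. This routing has max-utilization $U(w)$ and cost $\Phi(w)$. We put $\Phi_{\rm OptOSPF}=\min_w\Phi(w)$, with no bound on $|w|$.

### 1.2. Our results

Our question is: *How large must $w_{\max}$ be before the best setting with $|w|\le w_{\max}$ is guaranteed to be close to the best setting overall?*

For max-utilization, the answer is that a crude approximation needs as many bits as the exact optimum, up to a constant factor. Consider directed networks with at most seven capacity values, or any larger fixed number. The worst-case ratio between the two optima is as follows (Lemma 1 and Theorem 2), where $c$ and $c'$ are positive constants and logarithms are binary.

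| Bits per weight | Worst-case ratio |
|---|---|
| from $c'\log m$ to $cm\log m$ | $\Theta(m)$ |
| more than $\frac12m\log m$ | $1$ |

For the cost $\Phi$, unit weights are always within a factor 5000 of the optimum. We show that weights up to $2^{m^\delta}$ guarantee no smaller constant (Theorem 3). For networks in which every link has the same capacity in both directions, we show that weights up to $2^{m^\delta}$ can lose a factor $m^\delta$ in max-utilization (Theorem 4). In both statements $\delta>0$ is a small constant that we do not optimize.

These results use no complexity assumption. In all our examples, unrestricted OSPF is optimal or nearly optimal among all flows, so the loss is due to the weight range alone.

### 1.3. Technical contributions

The first difficulty is that a traffic engineering instance does not prescribe any paths. It can keep a large demand away from a thin arc, but with few capacity values, all conditions of that kind are met by polynomial weights that make thin arcs long. We need a condition in the opposite direction, and obtain it from the repeated halving in Lemma 1 of [11]. We show that a single gadget of this type, of size $O(K)$, lets us enforce any number of linear inequalities, each with a penalty $K/2$. The size of the gadget is added to the size of the system rather than multiplied by it, so the gap and the number of bits can be optimal together.

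The second difficulty is the logarithm in $m\log m$. A system of $m$ inequalities with three unit coefficients each can force only $O(m)$ bits. We therefore use sums along many long overlapping paths. Their incidence matrix has a large determinant, and an arithmetic argument converts this determinant into a single huge ratio between two variables.

### 1.4. Related work

The hardness results of [11] were strengthened to rule out every constant factor for congestion or throughput by Chiesa, Kindler and Schapira [9] and by Giroire, Pérennes and Tahiri [12]. Bley [6] proved polynomial hardness when shortest paths must be unique. These results concern finding good weights, whereas ours concern their existence in a given range.

The size of the weights has been studied mainly for *prescribed* paths; see Ben-Ameur and Gourdin [3] and Bley [5]. Bernstein, Bodwin and Wein [4] showed that preserving shortest paths can force an exponential aspect ratio.

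The closest works are two recent preprints. Wang and Wein [16] proved that acyclic graphs can require integer weights $2^{\Omega(n)}$. Lin [15] proved the tight bound $2^{\Theta(pn)}$ for paths from $p\ge3$ roots, using graphs with $\Theta(pn)$ arcs, and also treated the case where only a constant fraction of the paths must be kept. In terms of arcs, these lower bounds are $2^{\Omega(m)}$, and they involve no capacities. Corollary 5 raises this to the optimal $2^{\Omega(m\log m)}$. Both preprints compare differences of distances to or from three fixed nodes, and we use the same device in Section 3.1.

The graph in Appendix A is a version of Hesse's construction [14], also used in [1]. We analyze it by a trace argument in the style of [8], a method applied to shortest paths in [7]. Perturbing an integer matrix so that one denominator captures most of its determinant is an idea from computer algebra [10], and the table of multiples in Appendix A is a standard device for addition chains. The analogous passage from $2^{\Omega(n)}$ to $2^{\Omega(n\log n)}$ for threshold gates is due to Håstad [13]; see also Alon and Vu [2]. None of these results is needed to check our proofs.

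### 1.5. Contents

Section 2 gives the upper bounds and states the lower bounds. Section 3 turns linear inequalities into networks. Sections 4 and 5 treat the cost function and symmetric networks, and Section 6 concludes. Appendix A constructs the inequalities that force large integers.

## 2. Gap between bounded and unbounded weights

We begin with three standard upper bounds; compare [3, 6].

**Lemma 1.**

(a) *Every weight setting has the same shortest paths as one with $|w|\le m^{m/2}$.*

(b) *If the capacities meet at most $k$ of the intervals $[2^j,2^{j+1})$, some $w$ with $|w|\le n^{k-1}$ has $U(w)\le2mU_{\rm OPT}$.*

(c) *Unit weights have cost at most $5000\,\Phi_{\rm OPT}$.*

**Proof:** (a) Require that all weights be at least 1, that tied shortest paths stay tied, and that every other simple path exceed the corresponding shortest path by at least 1. These constraints have coefficients and right-hand sides in $\{0,\pm1\}$, and they define a nonempty polyhedron with a vertex. Multiply the vertex by the absolute value of its basis determinant. The result is feasible and integral, and by Cramer's rule and Hadamard's inequality its entries are at most $m^{m/2}$.

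(b) Number the occupied intervals $0,1,\dots$ from the largest down, and give weight $n^i$ to the arcs of class $i$. A demand that uses an arc $a$ of class $i$ has no path within classes below $i$, since such a path would be shorter than $n^i$. Every routing therefore sends all these demands across arcs of class at least $i$, whose total capacity is at most $2mc_a$. Hence $l_a\le2mc_aU_{\rm OPT}$.

(c) Unit weights minimize $\sum_al_a$, and $l\le\Phi_a(l)\le5000\,l$. □

Our main result shows that (a) and (b) are tight on the same network.

**Theorem 2.** *There is a constant $c>0$ such that, for all large $m$, some acyclic network with at most $m$ nodes and at most $m$ arcs has the following properties. Its capacities and demands are integers bounded by $m^{O(1)}$, and there are at most seven capacity values. Some weight setting has $U(w)=U_{\rm OPT}=1$. Every setting with $|w|\le m^{cm}$ has $U(w)\ge cm$.*

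Part (c) is also tight, even for very large weights.

**Theorem 3.** *For every $\varepsilon>0$ and all large $m$, some acyclic network with at most $m$ arcs has $\Phi_{\rm OptOSPF}\le(1+\varepsilon)\Phi_{\rm OPT}$, while every setting with $|w|\le2^{m^{1/35}}$ has $\Phi(w)\ge(5000-\varepsilon)\Phi_{\rm OptOSPF}$.*

Call a network *symmetric* if every arc has a reverse arc of the same capacity.

**Theorem 4.** *There is a constant $\delta>0$ such that, for all large $m$, some symmetric network with at most $m$ arcs has the following properties. A setting with equal weights on opposite arcs has $U(w)=U_{\rm OPT}=1$. Every setting with $|w|\le2^{m^\delta}$, symmetric or not, has $U(w)\ge m^\delta$.*

The construction also gives a statement without capacities, tight by Lemma 1(a).

**Corollary 5.** *For all large $n$, there is a weighted acyclic graph with at most $n$ nodes, and in- and out-degrees at most 2, with the following property. Any weight setting $w'$ whose shortest paths are all shortest for the original weights has $|w'|\ge2^{\Omega(n\log n)}$.*

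We derive these results from two statements about linear inequalities. A *system* is a finite set of strict inequalities in real variables, built from two kinds of pieces.

- An *addition* is an inequality $\zeta<\xi+\eta$ or $\zeta>\xi+\eta$, where each letter is a variable or the constant 0. Repetitions are allowed.
- A *block* consists of an acyclic graph $F$, a variable $\xi_e$ for each arc $e$, and a list of pairs $(P,\eta)$. In each pair, $\eta$ is a variable and $P$ is the only path in $F$ between its two ends. The block imposes $\sum_{e\in P}\xi_e<\eta$ for each pair. The inequalities $\xi_e>0$ must be among the additions of the system.

The *size* of a system counts its variables and additions, and the nodes, arcs and listed pairs of its blocks. A listed path thus counts once, whatever its length. The system is *feasible* if it has a real solution.

**Theorem 6.** *For every feasible system $\Sigma$ of size $s$ and every integer $K\ge2$, there is an acyclic network with $O(s+K)$ nodes and arcs, at most seven capacity values, and integer capacities and demands bounded by $(sK)^{O(1)}$, such that:*

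(a) *some weight setting has $U(w)=U_{\rm OPT}=1$;*

(b) *if $U(w)<K/2$, then $\Sigma$ has an integer solution with all absolute values at most $2|w|$.*

**Theorem 7.** *For all large $s$, there is a feasible system of size at most $s$ in which every integer solution has an entry of value at least $s^{\Omega(s)}$.*

Theorem 6 is proved in Section 3, and Theorem 7 in Appendix A.

**Proof that Theorems 6 and 7 imply Theorem 2:** Take $s=K=\lfloor c_0m\rfloor$ for a small constant $c_0$, and apply Theorem 6 to the system of Theorem 7. Then $U(w)<K/2$ implies $|w|\ge m^{\Omega(m)}$. □

The constants in Theorem 7 are poor, but they play no role for a fixed limit such as 20 or 65,535. The system $\xi_0>0$, $\xi_{j+1}>\xi_j+\xi_j$ already gives a gap $K/2$ against any given $w_{\max}$, using $O(K+\log w_{\max})$ arcs.

## 3. From inequalities to networks

We first express $\Sigma$ by conditions on distances in a graph $H$. We then add demands whose routes check these conditions, and finally choose the capacities.

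### 3.1. Storing numbers in distances

The graph $H$ has three *hubs* $h_1,h_2,h_3$, with indices modulo 3 and no outgoing arcs in $H$. For a node $v$ that reaches $h_i$ and $h_{i+1}$, put

$$r_i(v)=d(v,h_{i+1})-d(v,h_i).$$

If $v$ reaches all three hubs, then $r_1(v)+r_2(v)+r_3(v)=0$. A *comparison* is an inequality $r_i(u)<r_i(v)$. A *test* is a pair of nodes joined by exactly two paths, called the *main path* and the *bypass*.

**Lemma 8.** *There is an acyclic graph $H$ with $O(s)$ nodes, arcs, comparisons and tests, in which the first arc of a bypass lies on no main path, such that:*

(a) *some weight setting satisfies all comparisons and makes each main path shorter than its bypass;*

(b) *if $w$ satisfies all comparisons and no main path is longer than its bypass, then $\Sigma$ has an integer solution with absolute values at most $2|w|$.*

**Proof:** A *probe* is a new node with one arc to each hub and no other arcs. Its triple $(r_1,r_2,r_3)$ can be given any values with sum zero. Create a probe $O$ and write $\bar r_i(v)=r_i(v)-r_i(O)$. For each variable $\xi$, create a probe $V_\xi$ and read the value of $\xi$ as $\bar r_1(V_\xi)$. This is an integer of absolute value at most $2|w|$. The constant 0 is represented by $O$.

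*Additions.* We can impose a condition

$$\bar r_1(v_1)+\bar r_2(v_2)+\bar r_3(v_3)>0\tag{1}$$

by a new probe $Y$ and the three comparisons $r_i(Y)<r_i(v_i)$. Their sum is (1). Conversely, if (1) holds, suitable real weights at $Y$ satisfy them. The reverse of (1) is imposed in the same way.

For an addition $\zeta>\xi+\eta$, take two new probes $V,V'$ and impose

$$\xi+\bar r_2(V)<0,\qquad\eta+\bar r_3(V')<0,\qquad\zeta+\bar r_2(V)+\bar r_3(V')>0.$$

Each has the form (1) or its reverse, with $O$ in any unused position. They can be satisfied exactly when $\zeta>\xi+\eta$. For $\zeta<\xi+\eta$, reverse all three.

*Blocks.* Take a copy of $F$ and subdivide each arc $e$ by a node $u_e$. Give every node of the subdivided graph an arc to $h_1$ and an arc to $h_2$. Impose $\bar r_1(u_e)>\xi_e$ for each arc $e$, and $\bar r_1(v)<0$ for each node $v$ of $F$.

For a listed pair $(P,\eta)$, where $P$ runs from $v_0$ to $v_1$, add nodes $f,g$ and arcs

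$$(f,v_0),\quad(f,g),\quad(g,v_1),\quad(g,h_3).$$

Impose $\bar r_3(g)<0$ and $\eta+\bar r_3(f)>0$. The pair $(f,v_1)$ is a test. Its main path follows $P$, and its bypass goes through $g$.

To prove (b), it remains to check the block inequalities. Use the reduced weights $\bar w(u,v)=w(u,v)+d(v,h_1)-d(u,h_1)\ge0$. The triangle inequality towards $h_2$ gives $\bar w(u,v)\ge r_1(u)-r_1(v)$. So the second half of each subdivided arc $e$ has reduced weight greater than $\xi_e$, and the main path has reduced length at least $\sum_{e\in P}\xi_e$.

All paths from $g$ to $h_1$ begin with $(g,v_1)$, so $\bar w(g,v_1)=0$. The only path from $f$ to $h_3$ passes through $g$, so $w(f,g)=d(f,h_3)-d(g,h_3)$. It follows that

$$\bar w(f,g)=r_3(g)-r_3(f)<\eta.$$

The main path is no longer than the bypass, so $\sum_{e\in P}\xi_e<\eta$.

To prove (a), take a rational solution of $\Sigma$, a small rational $\epsilon>0$ and a large integer $L$. Give the arcs at $O$ equal weights, and let the probes $V_\xi$ represent the solution. In a block, give every arc into $h_1$ weight $L$. For each node $v$ of $F$, set $w(v,h_2)=L-\epsilon$. For each arc $e=(v,v')$, set

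$$w(u_e,h_2)=L+\xi_e+\epsilon,\qquad w(v,u_e)=\epsilon,\qquad w(u_e,v')=\xi_e+3\epsilon.$$

The direct arcs to the hubs are then shortest paths, so $r_1(v)=-\epsilon$ and $r_1(u_e)=\xi_e+\epsilon$. For a listed pair, set

$$w(f,v_0)=w(g,v_1)=\epsilon,\qquad w(f,g)=\eta-2\epsilon,\qquad w(g,h_3)=L+2\epsilon.$$

Then $r_3(g)=-\epsilon$ and $r_3(f)=\epsilon-\eta$, as required. The main path has length $\sum_{e\in P}\xi_e+(4|P|+1)\epsilon$. For small $\epsilon$ this is below the length $\eta-\epsilon$ of the bypass. Finally, choose rational weights at the auxiliary probes and scale all weights to integers. □

### 3.2. Checking the comparisons with demands

A *port* is an ordered pair of nodes $X=(a_X,b_X)$. We put $r_X(u)=d(u,a_X)-d(u,b_X)$. We use the ports $X_i=(h_{i+1},h_i)$, for which $r_{X_i}=r_i$, and two ports $R,S$ made of four new nodes. A *source* of a port is a new node with one arc to each of its two nodes.

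A *channel* $C$ from port $X$ to port $Y$ consists of new nodes $p_C,q_C$ and the arcs

$$(a_X,p_C),\quad(a_Y,p_C),\quad(b_X,q_C),\quad(b_Y,q_C).$$

All four arcs point into the channel; the words "from" and "to" only distinguish its two ports. A *terminal* of $C$ is a new node $t$ with arcs $(p_C,t)$ and $(q_C,t)$. We create seven channels:

$$C_i\text{ from }X_i\text{ to }R,\qquad C_0\text{ from }R\text{ to }S,\qquad C_i'\text{ from }S\text{ to }X_i\qquad(i=1,2,3).$$

Each demand below has a *level* from 1 to 6. Some of its paths are declared *right*, and the others are *wrong*.

**Tests.** Each test becomes a demand of level 6. Its main path is right.

**Comparisons.** For a comparison $r_i(u)<r_i(v)$, create a source $u_R$ of $R$ and a source $u_S$ of $S$. Assign the pairs $(u,u_R)$, $(u_R,u_S)$ and $(u_S,v)$ to the channels $C_i$, $C_0$ and $C_i'$, respectively. For each pair, create a terminal of its channel $C$ and a demand of level 5 from each member to that terminal. Paths through $p_C$ are right for the first member, and paths through $q_C$ are right for the second.

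**The comb.** Add nodes $y_1,\dots,y_K,z$, the *spine* $q_{C_0}\to y_1\to\dots\to y_K$, the *star arcs* $(p_{C_0},y_j)$ and the *teeth* $(y_j,z)$, for $1\le j\le K$.

**Reference demands.** Create sources $o_i,o_R,o_S$ of $X_i,R,S$, and terminals $t_i,t_i'$ of $C_i,C_i'$. Add the demands in Table 1, for $i=1,2,3$.

*Table 1.* The reference demands. Each wrong path contains an arc listed in the last column.

| Demand | Level | Right paths go through | Marked arcs, with their level |
|---|---|---|---|
| $(o_S,z)$ | 1 | $p_{C_0}$ | (no condition for this demand) |
| $(o_R,y_K)$ | 2 | $q_{C_0}$ | star arcs, level 1 |
| $(o_R,t_i)$ | 3 | $p_{C_i}$ | $(o_R,b_R)$, level 2 |
| $(o_i,t_i)$ | 4 | $q_{C_i}$ | $(p_{C_i},t_i)$, level 3 |
| $(o_S,t_i')$ | 2 | $q_{C_i'}$ | $(o_S,a_S)$, level 1 |
| $(o_i,t_i')$ | 3 | $p_{C_i'}$ | $(q_{C_i'},t_i')$, level 2 |

Arcs also have levels. The teeth have level 0, and the marked arcs have the levels in Table 1. In each channel $C$ from $X$ to $Y$, the arcs $(b_X,q_C)$ and $(a_Y,p_C)$ have level 4. The first arc of each bypass has level 5. All remaining arcs have level 6.

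The resulting graph $G(\Sigma,K)$ is acyclic and has $O(s+K)$ nodes, arcs and demands. No path leaves $H$ and returns to it. The following is read off the construction.

**Observation 9.** *For a demand of level $i\ge2$, right paths use only arcs of level at least $i$, and every wrong path uses an arc of level $i-1$. Only the demand of level 1 can use a tooth.*

A weight setting is *compliant* if it sends more than half of each demand of level at least 2, and a positive part of the demand of level 1, along right paths. It is *perfect* if it uses only right paths and loads all teeth equally.

**Lemma 10.** *A perfect setting exists. If $w$ is compliant, then $\Sigma$ has an integer solution with absolute values at most $2|w|$.*

**Proof:** For a channel $C$ from $X$ to $Y$ and a terminal $t$ of $C$, put

$$\alpha_C=w(a_X,p_C)-w(b_X,q_C),\qquad\beta_C=w(a_Y,p_C)-w(b_Y,q_C),$$

and let $\gamma_C=\alpha_C-\beta_C$ and $\theta_t=w(p_C,t)-w(q_C,t)$. A demand $(u,t)$ can enter $C$ from only one of the two ports. The length of its best path through $p_C$, minus that of its best path through $q_C$, is

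$$r_X(u)+\alpha_C+\theta_t\qquad\text{or}\qquad r_Y(u)+\beta_C+\theta_t,\tag{2}$$

according to whether that port is $X$ or $Y$.

Let $w$ be compliant, so that each demand has a right shortest path. For a pair $(u,u')$ assigned to $C$, (2) gives

$$r_X(u)+\alpha_C+\theta_t\le0\le r_Y(u')+\beta_C+\theta_t,$$

and hence $r_X(u)+\gamma_C\le r_Y(u')$. Adding this over the three pairs of a comparison $r_i(u)<r_i(v)$, we get

$$r_i(u)+\Gamma_i\le r_i(v),\qquad\text{where }\Gamma_i=\gamma_{C_i}+\gamma_{C_0}+\gamma_{C_i'}.\tag{3}$$

The reference demands to $t_i$ and $t_i'$ take the opposite sides of their channels, so

$$r_i(o_i)+\gamma_{C_i}\ge r_R(o_R),\qquad r_S(o_S)+\gamma_{C_i'}\ge r_i(o_i).\tag{4}$$

Now consider the comb. Let $\theta_j$ be $w(p_{C_0},y_j)$ minus the length of the spine from $q_{C_0}$ to $y_j$. Some shortest path from $o_S$ to $z$ uses a star arc $(p_{C_0},y_j)$. Its prefix up to $y_j$ is shortest, so $r_S(o_S)+\beta_{C_0}+\theta_j\le0$.

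The node $o_R$ has two outgoing arcs and sends more than half of the demand $(o_R,y_K)$ to $b_R$. Therefore no shortest path of this demand passes through $a_R$. In particular, the path that enters the spine by the same star arc is strictly longer than the path along the whole spine. So $r_R(o_R)+\alpha_{C_0}+\theta_j>0$, and

$$r_R(o_R)+\gamma_{C_0}>r_S(o_S).\tag{5}$$

Adding (4) and (5) gives $\Gamma_i>0$. By (3), all comparisons hold. The demands of level 6 show that no main path is longer than its bypass, so Lemma 8(b) applies.

For a perfect setting, multiply the weights of Lemma 8(a) by $3(K+3)$. Each quantity chosen below is a difference between two weights used in no other choice, so any integer value is attainable. Set $\alpha_C=K+1$ and $\beta_C=0$ for all channels. For a comparison $r_i(u)<r_i(v)$, set

$$r_R(u_R)=r_i(u)+(K+3),\qquad r_S(u_S)=r_i(u)+2(K+3).$$

Each of its pairs $(u',u'')$ then has $r_Y(u'')\ge r_X(u')+K+3$. Give the terminal of that pair $\theta_t=-r_X(u')-K-2$. Then (2) equals $-1$ for $u'$ and is at least 1 for $u''$.

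Give each reference source two equal weights, and set $\theta_{t_i}=\theta_{t_i'}=-1$. For their demands, (2) equals $K$ on the $X$ side and $-1$ on the $Y$ side, as Table 1 requires.

In the comb, give $(q_{C_0},y_1)$ weight 2 and all other arcs weight 1. The source $o_S$ is equally far from $p_{C_0}$ and $q_{C_0}$, which are at distances 2 and 3 from $z$. Its demand to $z$ therefore splits evenly over the star and continues directly along the teeth. The source $o_R$ is $K+1$ farther from $p_{C_0}$ than from $q_{C_0}$, and these nodes are at distances 1 and $K+1$ from $y_K$. Its demand to $y_K$ therefore follows the whole spine. □

### 3.3. Choosing the capacities

Let $\mu=\Theta(s+K)$ be an integer bounding the numbers of arcs and of demands in $G(\Sigma,K)$. By Observation 9, a setting that is not compliant satisfies one of the following:

(i) a demand of some level $i\ge2$ sends at least half of its volume across arcs of level $i-1$;

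(ii) the whole demand of level 1 enters the spine by the arc $(q_{C_0},y_1)$.

**Proof of Theorem 6:** Put $Q=K\mu^2$. A demand of level $i$ has volume $KQ^{i-1}$. A tooth has capacity 1, and an arc of level $i\ge1$ has capacity $\mu KQ^{i-1}$.

Under a perfect setting, each tooth carries one unit, and an arc of level $i\ge1$ carries only demands of level at most $i$. Hence $U(w)=1$. Every routing sends $K$ units across the $K$ teeth, so $U_{\rm OPT}=1$.

In case (i), a volume of at least $KQ^{i-1}/2$ crosses arcs of total capacity at most $\mu^2KQ^{i-2}$, so $U(w)\ge K/2$. In case (ii), each $y_j$ has at most two outgoing arcs, so the first tooth used carries at least $K/2$. Thus $U(w)<K/2$ implies that $w$ is compliant, and Lemma 10 gives (b). □

**Proof of Corollary 5:** Take $G(\Sigma,2)$ with a perfect setting, for the system of Theorem 7. Any $w'$ as in the statement uses only right paths, so it is compliant and $|w'|\ge s^{\Omega(s)}$.

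To reduce the degrees, attach the incoming arcs of each node to the leaves of a binary in-tree rooted at that node, and its outgoing arcs to the leaves of a binary out-tree. The graph still has $O(s)$ nodes. Each old arc becomes a path of $O(s)$ arcs, one of which belongs to no other such path. Paths between old nodes correspond bijectively, and weight settings transfer in both directions at the cost of a factor $O(s)$. □

## 4. The cost function

For the cost $\Phi$, overloading one arc need not be expensive. As in [11], we subdivide arcs to control their share of the cost.

**Proof of Theorem 3:** Take $G(\Sigma,K)$ for the system of Theorem 7, with $K=s$. Put $J=\mu^3$ and $Q=J^2$. A demand of level $i$ has volume $KQ^{i-1}$. Replace each tooth by a path of $\Lambda=JQ^5$ arcs of capacity 3. Replace each arc of level $i\ge1$ by a path of $Q^{6-i}$ arcs of capacity $3\mu KQ^{i-1}$. The network has at most $\mu\Lambda=\mu^{34}$ arcs, so we may take $s=\Theta(m^{1/34})$.

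Multiply a perfect setting by $\Lambda$ and spread each weight evenly over its path. All utilizations are at most $1/3$, so the cost equals the total load. The teeth contribute $K\Lambda$. Outside the teeth, a demand of level $i$ contributes at most $KQ^{i-1}\cdot\mu Q^{6-i}=\mu KQ^5$. Every routing pays at least $K\Lambda$ on the teeth, so

$$K\Lambda\le\Phi_{\rm OPT}\le\Phi_{\rm OptOSPF}\le K\Lambda+\mu^2KQ^5=(1+1/\mu)K\Lambda.$$

Now let $|w|\le2^{m^{1/35}}$. Summing weights along the subdivided arcs gives a setting of $G(\Sigma,K)$ with the same routing and with weights at most $\Lambda|w|$. For large $m$, Lemma 10 and Theorem 7 show that it is not compliant.

In case (i), the cost is at least $\frac12KQ^{i-1}Q^{7-i}=\frac J2K\Lambda$, which exceeds $5000K\Lambda$ for large $m$.

In case (ii), the $j$th tooth used carries at most $K/2^{j-1}$. The tooth loads $l_j$ thus satisfy $\sum_jl_j=K$ and $\sum_j\min(l_j,3.3)=O(\log K)$. Load above $3.3$ costs 5000 per unit and per arc, so $\Phi(w)\ge5000(K-O(\log K))\Lambda$. □

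## 5. Symmetric networks

A comb spreads traffic evenly when entered from one side and concentrates it when entered from the other. It can therefore stand in for a directed arc.

**Proof of Theorem 4:** Let $G$ be the network of Theorem 2 with at most $\mu$ nodes and arcs. It has at most $\mu^2$ demands and capacities between 1 and $\hat c=\mu^{O(1)}$. We may assume $c\le1$. Put $k=2\hat c\mu^6$.

Form $G'$ by replacing each arc $a=(u,v)$ with a gadget on new nodes $x_0,\dots,x_k$. The link $ux_0$ and the links of the chain $x_1x_2\cdots x_kv$ have capacity $c_a$. The links $x_0x_j$, for $1\le j\le k$, have capacity $c_a/k$. Each link is a pair of opposite arcs, and the direction in which we wrote it is called *forward*. The network $G'$ is symmetric and has $\mu^{O(1)}$ arcs.

Let $w$ be a setting of $G$ with $U(w)=1$. Give the forward arc $(x_0,x_j)$ weight $(k+2)(w_a-1)+j$, and all other forward arcs weight 1. All $k$ forward paths across the gadget have length $(k+2)w_a$.

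Let $\pi$ be a topological numbering of the forward graph. Add $L(\pi(y)-\pi(x))$ to each forward arc $(x,y)$, and give its reverse the same weight. Forward paths with the same ends gain the same amount, and any other path between those ends gains at least $2L$ more. For large $L$, the routing is that of $G$, split evenly inside each gadget, so its max-utilization is 1. The total capacity into $z$ is unchanged, so this is optimal.

Conversely, let $w'$ be any setting of $G'$ with $U(w')\le\mu$. Let $w_a\le3|w'|$ be the length of a shortest path from $u$ to $v$ inside the gadget of $a$. We claim that

$$U(w)\le U(w')+1.\tag{6}$$

Fix a demand with destination $t$. Its paths in $G'$ are sequences of complete crossings of gadgets, forward or backward. Flow crossing backward enters at $x_k$, and at least half of it takes the first link to $x_0$ that is used. So at most $\rho=2\mu\hat c/k=\mu^{-5}$ units of this demand cross any gadget backward.

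Let $\varphi(v)$ be the flow of this demand through an original node $v$ in $G'$. Write $d$ and $d'$ for distances in $G$ and $G'$, so that $d'\le d$. If $\varphi(v)>\mu\rho$, some flow from $v$ reaches $t$ by forward crossings only, and then $d'(v,t)=d(v,t)$.

Suppose that $v\ne t$ and $\varphi(v)>\mu^2\rho$. Each gadget entered from $v$ receives more than $\mu\rho$. It is therefore crossed forward, and its other end $v'$ has $d'(v',t)=d(v',t)$. Hence $(v,v')$ lies on a shortest path to $t$ in $G$. Conversely, if $a=(v,v')$ lies on a shortest path to $t$ in $G$, then

$$d'(v,t)=d(v,t)=w_a+d(v',t)\ge w_a+d'(v',t),$$

so its gadget is entered from $v$. Thus both routings split in the same way at $v$.

View the two routings as random walks on the original nodes. We can couple them to agree until they reach a node with $\varphi(v)\le\mu^2\rho$, which happens to a volume of at most $\mu^3\rho$. Summing over the demands, the load on $a$ in $G$ exceeds the load on $(u,x_0)$ in $G'$ by at most $\mu^5\rho=1\le c_a$. This proves (6).

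By Theorem 2, every $w'$ with $3|w'|\le\mu^{c\mu}$ now has $U(w')\ge c\mu-1$. Choosing $\mu$ to be a small power of $m$ completes the proof. □

## 6. Conclusion and future work

Limiting the weight range is a worst-case obstacle in its own right, separate from even splitting and from computational hardness. On directed networks with a fixed number of capacity values, at least seven, passing from $O(\log m)$ to $cm\log m$ bits improves the worst-case guarantee by only a constant factor.

This does not conflict with the good experimental results for $w_{\max}=20$ in [11]. Our networks are artificial, and their capacities and demands differ by large polynomial factors. The results do show that any guarantee for small weights must use further properties of real networks.

We leave open the case of uniform capacities, and the exact trade-off between bits and max-utilization in symmetric networks.

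## Appendix A: Systems with only large solutions

We prove Theorem 7 in three steps. We find a matrix of path sums with a large determinant, extract a large denominator from it, and force that denominator by strict inequalities. Notation is local to this appendix.

**Lemma 11.** *Let $q$ be large and $r=\lceil q^{14}/6\rceil$. There is an acyclic graph $F$ with $O(r)$ nodes and arcs, together with $r$ paths and $r$ arcs whose incidence matrix $T$ has $|\det T|\ge r^{r/30}$. Each of the paths has $2q$ arcs and is the only path between its ends.*

**Proof:** The nodes are the pairs $(i,x)$ with $0\le i\le2q$ and $x\in(\mathbb Z/q^3\mathbb Z)^4$. An arc goes from layer $i$ to layer $i+1$. It adds $(a,a^2,0,0)$ to $x$ if $i$ is even, and $(0,0,b,b^2)$ if $i$ is odd, where $a,b\in\{1,\dots,q\}$. Let $P(x,a,b)$ start at $(0,x)$ and cross all layers with fixed $a$ and $b$. There are $k=q^{14}$ such paths and $2k$ arcs.

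Suppose a path with the same ends as $P(x,a,b)$ uses $a_1,\dots,a_q$. Then $\sum a_i\equiv qa$ and $\sum a_i^2\equiv qa^2$ modulo $q^3$. All four numbers lie in $[1,q^3]$, so these are equalities, and $\sum(a_i-a)^2=0$. The same holds for $b$, which proves uniqueness.

Each arc lies on exactly $q$ of the $k$ paths. Two distinct paths that share an arc leaving an even layer have the same $a$ and different values $b,b'$. They then share no arc leaving an odd layer. They also share no second arc leaving an even layer, since $j(b-b')\not\equiv0$ for $0<j<q$. The odd case is symmetric, so two paths share at most one arc.

Let $E$ be the $k\times2k$ incidence matrix. Each row of $EE^{\mathsf T}$ has diagonal entry $2q$, and $2q(q-1)$ other nonzero entries, all equal to 1. Hence the eigenvalues $\lambda_i\ge0$ of $EE^{\mathsf T}$ satisfy

$$\sum\lambda_i=2qk,\qquad\sum\lambda_i^2\le6q^2k.$$

Those with $\lambda_i\ge q$ sum to at least $qk$. By the Cauchy–Schwarz inequality there are at least $k/6$ of them, and so at least $r$.

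The $r$th elementary symmetric function of the $\lambda_i$ is therefore at least $q^r$. By the Cauchy–Binet formula, it equals the sum of the squares of the $r\times r$ minors of $E$. There are at most $2^{3k}\le2^{18r}$ such minors. Since $q\ge r^{1/14}$, one of them has absolute value at least $(q/2^{18})^{r/2}\ge r^{r/30}$. □

A large determinant need not give a large denominator in the inverse, as the matrix $2I$ shows. The next lemma removes this obstacle by a perturbation that takes few additions to apply.

**Lemma 12.** *Let $r$ be large, and let $T$ be an $r\times r$ zero-one matrix with $|\det T|\ge r^{r/30}$. There are an integer $1\le c\le r^4$, a matrix $Z$ with entries $\pm1$ on the superdiagonal and zeros elsewhere, and an integer vector $y$ with $|y_i|<r^{r+1}$, such that*

$$M=cI-2T^r-Z$$

*is nonsingular and $(M^{-1}y)_1=1/d$ for an integer $d\ge r^{r^2/31}$.*

**Proof:** The determinant of $B=2T^r+Z$ is affine in each sign of $Z$, so its average over all signs is $\det(2T^r)$. Choose $Z$ with $|\det B|\ge r^{r^2/30}$. The absolute row sums of $B$ are at most $\beta=2r^r+1$, and so are the absolute values of its eigenvalues $\lambda_1,\dots,\lambda_r$.

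Let $\chi(x)=\det(xI-B)$, and let $\psi(x)$ be the $(1,r)$ entry of the adjugate of $xI-B$. Modulo 2, deleting the last row and first column of $xI-B$ leaves a triangular matrix with unit diagonal. Thus $\psi\equiv1\pmod2$ as a polynomial, and $\Delta=\det\psi(B)$ is odd, hence nonzero. With $C=r^4$,

$$|\Delta|=\prod_i|\psi(\lambda_i)|\le(2\beta)^{r^2}\le2^C.$$

For an integer $c$, let $g_c=\gcd(\chi(c),\psi(c))\ge1$. We have $\psi(B)=\psi(c)I+(cI-B)B'$ for an integer matrix $B'$. Taking determinants modulo $g_c$ shows that $g_c$ divides $\Delta$. We claim that

$$\prod_{c=1}^Cg_c\quad\text{divides}\quad(\Delta\cdot C!)^r.\tag{7}$$

Fix a prime $p$, and extend the $p$-adic valuation $v$ to the splitting field of $\chi$. The $\lambda_i$ are algebraic integers, so $v(c-\lambda_i)\ge0$. For each $i$, choose $c_i\in\{1,\dots,C\}$ maximizing $v(c_i-\lambda_i)$. For the other $c$ in this range, the ultrametric inequality gives $v(c-\lambda_i)\le v(c-c_i)$. Hence

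$$\sum_{c\ne c_i}v(c-\lambda_i)\le v\big((c_i-1)!\,(C-c_i)!\big)\le v(C!).$$

Since $g_c$ divides $\chi(c)=\prod_i(c-\lambda_i)$, the values $c\notin\{c_1,\dots,c_r\}$ contribute at most $r\,v(C!)$ to $\sum_cv(g_c)$. The remaining values contribute at most $r\,v(\Delta)$. This proves (7), and so $\prod_cg_c\le(2C)^{rC}$.

At least $C-r\ge C/2$ values of $c$ are at distance at least $1/2$ from every $\lambda_i$. One of them has $g_c\le(2C)^{2r}$, and we fix it. For this $c$ we have $|\lambda_i|\le c+|c-\lambda_i|\le(2C+1)|c-\lambda_i|$, so $|\chi(c)|\ge|\det B|/(2C+1)^r$. The $(1,r)$ entry of $M^{-1}$ is $\psi(c)/\chi(c)$. In lowest terms its denominator is

$$d=\frac{|\chi(c)|}{g_c}\ge\frac{r^{r^2/30}}{(2C+1)^{3r}}\ge r^{r^2/31}.$$

Choose an integer $j$ such that $j\psi(c)/\chi(c)$ has fractional part $1/d$. Let $u\in[0,1)^r$ be the vector of fractional parts of $jM^{-1}e_r$, where $e_r$ is the last unit vector, and put $y=Mu$. Then $y$ is integral, $|y_i|\le C+\beta<r^{r+1}$, and $(M^{-1}y)_1=u_1=1/d$. □

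**Proof of Theorem 7:** Take $F,T,M,y,d$ from Lemmas 11 and 12. We build a system of size $O(r^2)$ that forces a value of at least $d$. Choosing the largest $q$ for which this size is at most $s$ gives $r^2=\Theta(s)$ and $d\ge s^{\Omega(s)}$.

*Equations.* Start with a variable $\tau$ and a vector $x$ of $r$ variables. We compute $Mx-y\tau$ in steps. Each step defines one new variable by one equation: as a sum or difference of two earlier variables or zeros, or as a sum along a path.

1. Compute $Tx,T^2x,\dots,T^rx$ in $r$ rounds. A round labels the $r$ chosen arcs of a copy of $F$ with the current vector, labels the other arcs with 0, and sums along the $r$ chosen paths.
2. Compute each $cx_i$ by doubling and adding, in $O(\log r)$ steps.
3. Compute $ar^j\tau$ for $1\le a\le r$ and $0\le j\le r$, in $O(r^2)$ steps. From the digits of $|y_i|$ in base $r$, obtain each $y_i\tau$ in $O(r)$ further steps.
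4. Compute each coordinate of $Mx-y\tau$ in $O(1)$ steps.

Add $r$ equations setting these coordinates to zero. Write all the equations as $f_1=\dots=f_N=0$, where $N=O(r^2)$. There are $N+1$ variables. Since $M$ is nonsingular, the solutions form a line parametrized by $\tau$, on which $\tau=dx_1$. Therefore $x_1,f_1,\dots,f_N$ is a basis of the linear forms, and there are real numbers $\kappa_l$ with

$$\tau=dx_1+\sum_l\kappa_lf_l.\tag{8}$$

*Inequalities.* Discard the equations. Impose $x_1>0$, and impose $f_l>0$ if $\kappa_l\ge0$ and $f_l<0$ otherwise. The forms are independent, so these inequalities are feasible. In an integer solution $x_1\ge1$, and (8) gives $\tau\ge d$.

*Blocks.* All these inequalities are additions except those from step 1. These read $\sigma\sum_{e\in P}\xi_e<\sigma\eta$ with $\sigma=\pm1$, where the labels $\xi_e$ need not be positive. We put them in block form by adding a common offset.

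Introduce variables $\nu,\nu_1,\dots,\nu_{2q}$ with $\nu_j<\nu_{j-1}+\nu$, where $\nu_0=0$. For each round and each sign $\sigma$, create a block on a copy of $F$, with new labels subject to

$$\xi_e'>0,\qquad\xi_e'>\nu+\sigma\xi_e.$$

Replace each path inequality of that round and sign by a listed pair $(P,\eta')$, where $\eta'$ is a new variable subject to $\eta'<\nu_{2q}+\sigma\eta$. After moving negative terms to the other side, all these side conditions are additions. Together with the block, they imply

$$2q\nu+\sigma\sum_{e\in P}\xi_e<\sum_{e\in P}\xi_e'<\eta'<2q\nu+\sigma\eta,$$

so the original inequality still holds. Conversely, any solution of the original inequalities extends to the new variables: take $\nu$ large, and meet the bounds on $\nu_j$, $\xi_e'$ and $\eta'$ with sufficiently small slack.

There are $2r$ blocks of size $O(r)$, and $O(r^2)$ variables and additions. The system is feasible, and each of its integer solutions has $\tau\ge d$. □
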